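# The number of pair tests needed to extract elite pairwise constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elite must-link (EML) or elite cannot-link (ECL) constraint is a pairwise constraint that holds in every optimal $k$-medoids partition. The Check-Links algorithm of Jiang, Ren, Xuan and Wu finds all such constraints by testing every pair of instances with an exact subroutine. We ask how many of these tests a polynomial-time algorithm needs. Suppose the EML relation divides the $n$ instances into $t$ blocks. If $t\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$ and NP ≠ RP, a deterministic algorithm needs $(n-t)/2+\binom t2$ tests in the worst case, even when a test returns the exact values of both constrained optima. In particular, for $t=n$ not one pair can be skipped. Conversely, $n-t+(1+4\log_2 n)\binom t2$ exact tests suffice on every data set. For $n^\varepsilon\le t\le n^{1/7}$ and randomized algorithms with vanishing error, the answer is asymptotically $n/2$, again assuming NP ≠ RP. A unique optimal partition can be recovered with $n+O(k^2\log n)$ same-cluster queries without any margin assumption, and $n^{1-\varepsilon}$ such queries are necessary unless NP = RP.

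*Keywords:* Elite pairwise constraints; Clustering; Same-cluster queries; Lower bounds

## 1. Introduction

Semi-supervised clustering is commonly guided by must-links and cannot-links. Constraints from different experts may be incompatible, so Jiang et al. [1] proposed using only those that hold in every optimal partition. They proved that these elite constraints are NP-hard to obtain, and gave two ways of extracting them. Check-Links computes, for each pair of instances, the best cost with the pair together and the best cost with the pair apart. We call this computation a *test*. Limit Crossing replaces the exact costs by bounds and skips pairs whose status follows by transitivity. The need for a separate computation per pair is the first limitation that [1] leaves for future work.

In this paper, we determine how far the number of exact tests can be reduced by a polynomial-time algorithm. The answer depends on the number $t$ of *blocks*, the equivalence classes of the EML relation. Put

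$$L(n,t)=\frac{n-t}{2}+\binom t2 .$$

First, we prove lower bounds, assuming NP ≠ RP. For $t\ge n^\varepsilon$, deterministic algorithms need $L(n,t)$ tests, even when the distances are Euclidean (in unrestricted dimension) and $k\le n^\varepsilon$. For $t=n$ this equals $\binom n2$, so the worst-case number of tests made by Check-Links is exactly optimal. The basic idea is to let the solution of a satisfiability problem point at one pair, which may be any pair of the data set. That pair becomes an ECL constraint, and the test results of all other pairs stay the same. An algorithm that skips a pair then reveals something about the solution, and repeating this recovers the solution. A second construction shows that $n^{1-\varepsilon}$ yes/no tests are needed even when the optimum is unique.

Second, we give an algorithm named Vote-Links, which makes $O(n+t^2\log n)$ tests on every data set. For example, with $n=1000$ and $t=5$ it tests at most 1403 of the 499,500 pairs. It is within a factor $O(\log n)$ of $L(n,t)$ for all $t$, and within a factor $2+o(1)$ when $t^2\log n=o(n)$. A randomized variant makes $n/2+o(n)$ tests for $t\le n^{1/7}$, which matches our randomized lower bound including its constant.

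Section 2 reviews related work and Section 3 fixes notation. The lower bounds are proved in Section 4, and the algorithms are given in Section 5. Section 6 concludes.

## 2. Related work

Climer and Zhang [2] introduced limit crossing to find backbones, the parts shared by all optimal solutions. Kilby et al. [3] showed that the backbone of the travelling salesperson problem is hard to approximate. Cao and Xu [4] showed that, in cluster deletion, it is coNP-hard to decide whether a given pair is together in every optimum. Like the hardness theorem of [1], these hardness results concern algorithms that receive no help. They do not say how many answers must be supplied before the rest can be inferred.

When the optimum is unique, the status of a pair is the answer to a same-cluster query. Liu and Mukherjee [6] proved that learning an arbitrary $k$-partition deterministically takes $(k-1)n-\binom k2$ such queries, matching an algorithm of Reyzin and Srivastava [5]. This bound applies to deterministic methods that use transitivity but ignore the distances.

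Ashtiani et al. [7] needed far fewer queries under a margin assumption. Bressan et al. [8] did so under a convexity assumption with given seed points, by building a separator for each pair of clusters. Ailon et al. [9] dropped the margin but obtained only approximate solutions. To our knowledge, no bound below order $nk$ was known for exact polynomial-time recovery on arbitrary $k$-medoids data.

Information-theoretic lower bounds such as those in [6,8] do not apply to general algorithms in our setting. The input determines the elite constraints, so with unlimited time no test is needed.

Several of our tools are borrowed. Lemma 1 is a variant of Sivakumar's theorem on membership comparable sets [12], proved by candidate elimination in the style of [13]. Making distances Euclidean by adding a constant is classical [17]. The graph in Theorem 3 is the consistency graph of [18]. Vote-Links combines the halving algorithm [10] with one-against-one voting [11].

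## 3. Notations

A data set $X$ has $n$ instances and a symmetric, nonnegative distance function $d$ with $d(x,x)=0$. It is given by its distance matrix together with an integer $2\le k<n$. The criterion of a partition $C$ into $k$ nonempty clusters is

$$J(X,C)=\sum_{i=1}^k\ \min_{\mu\in C_i}\sum_{x\in C_i}d(x,\mu),$$

and a minimizing $\mu$ is a *medoid* of $C_i$. Let $J_{opt}$ be the minimum of the criterion. Let $J^+(x,y)$ and $J^-(x,y)$ be its minima over the partitions that keep $x,y$ together and apart, respectively.

The *status* of the pair is EML if $J^+<J^-$, ECL if $J^-<J^+$, and *free* if $J^+=J^-$. The sets of EML and ECL pairs are $EM(X)$ and $EC(X)$. Together with equality, EML is an equivalence relation, and its $t$ classes are the blocks. The status of a pair from two different blocks depends only on those blocks. We have $t\ge k$, with equality exactly when the optimal partition is unique.

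A *test* returns the two numbers $J^+(x,y)$ and $J^-(x,y)$. A *status test* returns only the status. An *extraction algorithm* receives the data set, makes tests adaptively, and outputs $EM(X)$ and $EC(X)$. It must run in polynomial time when each test counts as one step. Logarithms are to base 2.

## 4. Intractability of saving tests

### 4.1. Two preliminary lemmas

Throughout this section, $\varphi$ is a CNF formula of length $\sigma$ with exactly one satisfying assignment $w^*$. We assume $\sigma$ is large, since short formulas can be solved directly. By Valiant and Vazirani [14], a randomized polynomial-time algorithm that finds $w^*$ for every such formula implies NP = RP.

Let $N=N(\sigma)\ge2$ be polynomially bounded and computable in time polynomial in $\sigma$. A *hash* is a map

$$\psi(w)=\big((a_1w_{\le i}+a_0)\bmod p\big)\bmod N,\qquad 0\le a_0,a_1<p\le2^\sigma,$$

where $w_{\le i}$ is the integer formed by the first $i$ bits of $w$. It has a circuit of size $\sigma^{O(1)}$, with an absolute exponent. We call $0,\dots,N-1$ the *outcomes* and $\psi(w^*)$ the *true outcome*.

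**Lemma 1.** *Suppose a randomized polynomial-time procedure, given $\varphi$ and a hash $\psi$, names an outcome other than the true one with probability at least $1-2^{-\sigma}$. Then NP = RP.*

**Proof.** For $i=1,2,\dots$ we keep a list $\Lambda$ of at most $2N^2$ strings of length $i$ that contains the prefix of $w^*$. To increase $i$, extend every string in both ways. While $|\Lambda|>2N^2$, shorten the list as follows.

The product of the differences between members of $\Lambda$ has fewer than $\sigma|\Lambda|^2$ prime factors. So we can find a prime $p\ge N$ of polynomial size modulo which the members are distinct. For uniform $a_0,a_1$, their hash values are pairwise independent, and each outcome has probability at least $1/(2N)$.

The number $Z$ of members sent to a given outcome thus satisfies $\mathbb EZ>N$ and $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives $\Pr[Z=0]<1/N$. Hence some $a_0,a_1$ map $\Lambda$ onto all outcomes, and exhaustive search finds them. Call the procedure and delete the members sent to the outcome it names.

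Each call shortens the list, so there are polynomially many calls. With high probability the prefix of $w^*$ is never deleted, and we find $w^*$ in the final list. □

Our data sets are specified by *gains*. Let $\alpha(x,y)\in\{0,1\}$ and $\beta(x,y)\in\{0,\dots,5n\}$ be symmetric, and let $n\ge5$. For $x\ne y$ put

$$\gamma=U\alpha+\beta,\qquad d=D-\gamma,\qquad\text{where } U=6n^2,\ D=14n^3 .$$

For a set $S$ of $k$ instances, let $\Gamma(S)=\sum_{y\notin S}\max_{c\in S}\gamma(y,c)$. We say that $S$ *covers* $y\notin S$ if $\alpha(y,c)=1$ for some $c\in S$.

**Lemma 2.** *The distance $d$ embeds isometrically in Euclidean space, and $J_{opt}=(n-k)D-\max_S\Gamma(S)$. The optimal partitions are exactly those obtained from a maximizer $S$ of $\Gamma$ by assigning each other instance to a member of $S$ of largest gain. Every maximizer covers as many instances as possible.*

**Proof.** By Schoenberg's criterion [16], $d$ is Euclidean if $\sum_{x,y}z_xz_yd(x,y)^2\le0$ whenever $\sum_xz_x=0$. Since $\gamma\le7n^2$, we have $0\le D^2-d^2\le D^2/n$ off the diagonal. The sum is therefore at most
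$$-D^2\sum_x z_x^2+\frac{D^2}{n}\Big(\sum_x|z_x|\Big)^2\le0 .$$

Choosing $S$ as medoids and assigning each $y\notin S$ to $c(y)\in S$ costs $(n-k)D-\sum_y\gamma(y,c(y))$. This gives the value of $J_{opt}$ and the description of the optimal partitions. Finally, the $\beta$ terms contribute at most $5n^2<U$ to $\Gamma(S)$, so covering one more instance outweighs them. □

### 4.2. A data set that hides one constraint

Fix $\varepsilon>0$ and an integer function $t=t(n)$, computable in time polynomial in $n$, with $n^\varepsilon\le t\le n$. We take $n$ to be a fixed power of $\sigma$, chosen below.

*Names.* Every instance has a name in $\{0,\dots,t-1\}$, written with $\ell=\lceil\log t\rceil$ bits. A set $G$ of $n-t+1$ instances shares the name 0. Each other name belongs to exactly one instance.

*Splitters.* A splitter is a 0/1 function of names, described by three bit positions and a truth table. There are $256\ell^3$ descriptions. Three positions suffice to tell four distinct strings apart, so every 0/1 pattern on at most four names is realized by a splitter. We write $f(y)$ for the value of $f$ on the name of $y$.

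*Modes.* By Erdős [15], there is a tournament on vertices $1,\dots,r$, with $r$ an absolute constant, in which any eight or fewer vertices are all beaten by some other vertex. Add a vertex 0 that is beaten by all others. We call these $r+1$ vertices *modes*.

List the sets of one or two modes as $O_0=\{0\},O_1,\dots,O_{R-1}$. The *owners* of the name $u$, and of the instances bearing it, are the modes in $O_{u\bmod R}$. A mode *controls* a name or an instance if it beats all its owners. Consequently:

- any four names are controlled by a common mode $b\ge1$;
- every mode $b\ge1$ controls the members of $G$;
- mode 0 controls nothing, and no mode controls an instance that it owns.

*Outcomes.* The outcomes are a symbol $\bot$, the $\binom t2$ pairs of distinct names, and, if $n>t$, the members of $G$. Number them in this order, listing the pairs lexicographically, and let $N$ be their total number. A mode $b\ge1$ *admits* the splitter $f$ for the outcome $\omega$ in two cases:

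- $\omega$ is not a pair;
- $\omega=\{u,v\}$, $b$ controls $u$ and $v$, and $f(u)\ne f(v)$.

Mode 0 admits $g\in G$ for $\omega$ exactly when $\omega=g$.

*Formulas.* Given $\varphi$ and $\psi$, write a CNF formula $\Phi_b$ for each mode $b$. Its variables are the bits describing an object $c$, the bits of an assignment $w$, and auxiliary bits. Here $c$ is a splitter if $b\ge1$, and a member of $G$ if $b=0$. By encoding a circuit gate by gate, we arrange that the auxiliary bits can be set to satisfy $\Phi_b$ exactly when $\varphi(w)=1$ and $b$ admits $c$ for $\psi(w)$.

Add unused variables and repeat clauses so that every $\Phi_b$ has $M$ clauses, and $k-2$ variables besides those describing $c$. This defines $k$. Decoding an outcome and checking admission take time polynomial in $\log n$. Hence $k,M\le\sigma^{O(1)}$ with an absolute exponent.

*Instances.* There are four kinds.

1. *Candidates.* Each mode $b$ owns $k$ groups of candidates. The first group consists of a single *root* $o_b$. The second has one instance for each splitter description if $b\ge1$, and is $G$ if $b=0$. Each remaining group has two *bit instances*, standing for the two values of one of the $k-2$ variables.
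2. *Conflict instances.* There is one for every two groups that belong to different modes. It is owned by those two modes.
3. *Clause and ballast instances.* Mode $b$ owns one instance for each clause of $\Phi_b$, and one ballast instance $z_b$.
4. *Fillers.* These take all names left unused.

Outside $G$, the first three kinds comprise $O(k^2+M+\ell^3)\le\sigma^{O(1)}$ instances. Choose $n$ as a large enough power of $\sigma$ that $n^\varepsilon/R$ exceeds this number by at least two, and $n^\varepsilon\ge k$. Then each of these instances can be given its own name with the prescribed owners.

*Gains.* Put $\alpha=1$ between any two candidates, and between a conflict instance and each candidate in its two groups. Define $\beta$ as follows.

- **(B1)** If $b$ controls $y$, then $\beta(o_b,y)=1$, and $\beta(f,y)=2f(y)$ for each splitter instance $f$ of mode $b$. Both values are raised by 3 if $y$ is a root.
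- **(B2)** $\beta=1$ between a clause instance of mode $b$ and each candidate of mode $b$ that makes one of the clause's literals true.
- **(B3)** $\beta(o_0,g)=1$ for $g\in G$.
- **(B4)** For $c$ in the second group of mode $b$, put $\beta(z_b,c)=5n-\rho(c)$, where
$$\rho(c)=\sum_y\max\{\beta(y,o_b),\beta(y,c)\}.$$
The sum runs over all instances except $o_b$, $c$, $z_b$ and the clause instances of mode $b$.

All other values of $\alpha$ and $\beta$ are 0. No pair is listed twice, because two modes cannot beat each other and no mode controls what it owns. The sum $\rho(c)$ involves only (B1) and (B3), so it is well defined and at most $5n$. The data set is constructed in polynomial time, without knowledge of $w^*$.

### 4.3. The lower bound

A *selection* of mode $b$ consists of one candidate from each of its $k$ groups. It specifies an assignment to the variables of $\Phi_b$. Let $A$ be the number of candidates, and put

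$$J^*=(n-k)D-U(A-k+rk^2)-5n-M .$$

**Lemma 3.** *We have $J_{opt}=J^*$, and the maximizers of $\Gamma$ are exactly the selections that satisfy their formulas. For a selection of mode $b\ge1$ containing the splitter $f$, an instance $y$ controlled by $b$ has a unique medoid of largest gain. It is $f$ if $f(y)=1$, and $o_b$ otherwise. The gains of $y$ with these two medoids differ by exactly 1.*

**Proof.** Each group has $rk$ conflict instances. A set $S$ with $a$ candidates therefore covers at most $A-a+ark$ instances, a bound that increases strictly with $a$. The value $A-k+rk^2$ is attained exactly when $S$ consists of $k$ candidates no two of which share a conflict instance. Two candidates share one if they are in the same group or in different modes. So the value is attained exactly by the selections, and by Lemma 2 every maximizer is a selection.

Let $S$ be a selection of mode $b$, and let $c$ be its member from the second group. For $y\notin S$, the largest gain of $y$ is
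$$U\cdot[\,S\text{ covers }y\,]+\max_{c'\in S}\beta(y,c').$$
Indeed, $\alpha(y,\cdot)$ is constant on $S$ unless $y$ is a conflict instance owned by $b$, and in that case $\beta(y,\cdot)=0$ on $S$.

Suppose $y$ has positive $\beta$ with a bit instance of mode $b$. There are two possibilities.

*Case 1:* $y$ is a clause instance of mode $b$. Together, these instances contribute the number $\mathrm{sat}(S)$ of satisfied clauses.

*Case 2:* $y$ is a root or splitter instance of a mode that beats $b$. Its $\beta$ with any bit instance of mode $b$ is at most 2, whereas $\beta(y,o_b)\ge3$.

Hence, except for the clause instances of mode $b$, the largest $\beta$ is always attained at $o_b$ or $c$. The bit instances of mode $b$ contribute 0 to $\rho(c)$, so it does not matter which of them lie in $S$. The instances other than $z_b$ and these clause instances thus contribute $\rho(c)$, and $z_b$ contributes $5n-\rho(c)$. Therefore

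$$\Gamma(S)=U(A-k+rk^2)+5n+\mathrm{sat}(S).$$

For every outcome, some mode $b\ge1$ admits some splitter. So $\mathrm{sat}(S)=M$ is attained with $w=w^*$, which proves the first assertion.

An instance controlled by $b$ falls under neither case, and $\alpha(y,\cdot)$ is constant on $S$ for it. The remaining assertions now follow from (B1). □

A test *touches* the outcome $\{u,v\}$ if its instances are named $u$ and $v$. It touches $g\in G$ if both instances lie in $G$ and one of them is $g$. No test touches $\bot$. The *default answer* to a test is

$$(J^+,J^-)=\begin{cases}(J^*,\,J^*+1)&\text{if both instances lie in }G,\\ (J^*,\,J^*)&\text{otherwise.}\end{cases}$$

**Lemma 4.** *Let $\omega$ be the true outcome.*

*(i) The default answer is correct for every test that does not touch $\omega$.*

*(ii) If $\omega=\bot$, then $EM(X)$ consists of the pairs within $G$ and $EC(X)=\emptyset$, so there are exactly $t$ blocks. If $\omega\ne\bot$, the elite constraints differ from these.*

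**Proof.** By Lemma 3, the optimal selections are those with $w=w^*$, an object admitted for $\omega$, and suitable auxiliary bits. Consider a test that does not touch $\omega$.

*Case 1: the instances have different names $u',v'$.* Choose a mode $b\ge1$ that controls $u'$, $v'$ and, if $\omega$ is a pair, both names in $\omega$. Since $\{u',v'\}\ne\omega$, at least one of $u',v'$ does not occur in $\omega$, and admission does not restrict a splitter's value on it. Hence $b$ admits one splitter with $f(u')=f(v')$ and another with $f(u')\ne f(v')$. By Lemma 3, the two instances are together in one optimal partition and apart in another. So $J^+=J^-=J^*$.

*Case 2: both instances lie in $G$ and differ from $\omega$.* In a mode $b\ge1$, all of $G$ joins a single medoid. Mode 0 is optimal only if $\omega\in G$. In that case $\omega$ is a medoid, and by (B3) all other members of $G$ join $o_0$. So the pair is EML, and integrality gives $J^-\ge J^*+1$. Take an optimal partition in a mode $b\ge1$ and move one of the two instances between the root and the splitter. This shows $J^-\le J^*+1$.

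This proves (i), and also (ii) for $\omega=\bot$. If $\omega=\{u,v\}$, every optimal selection separates the instances named $u$ from those named $v$, so $EC(X)\ne\emptyset$. If $\omega\in G$, an optimal selection of mode 0 separates $\omega$ from the rest of $G$. □

**Theorem 1.** *Assume NP ≠ RP. Fix $\varepsilon>0$ and an integer function $t(n)$, computable in time polynomial in $n$, with $n^\varepsilon\le t(n)\le n$. Let $\mathcal D_n$ consist of the data sets with $n$ instances, exactly $t(n)$ blocks, no ECL constraint, $k\le n^\varepsilon$, and integer Euclidean distances at most $14n^3$.*

*(a) For every deterministic extraction algorithm and infinitely many $n$, the algorithm makes at least $L(n,t(n))$ tests on some member of $\mathcal D_n$.*

*(b) Fix a rational $0<\delta<1/2$. For every randomized extraction algorithm with error probability at most $\delta$ and infinitely many $n$, some run on some member of $\mathcal D_n$ makes more than $(1-2\delta)L(n,t(n))$ tests.*

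**Proof.** Suppose an algorithm violates the bound for all large $n$. We derive the procedure required by Lemma 1.

Construct $X$ from $\varphi$ and $\psi$, and run the algorithm with default answers. Stop it before it exceeds its time bound or its supposed bound on tests. Let $E$ be the event that it finishes and outputs the constraints belonging to $\bot$ in Lemma 4(ii).

Give weight 1 to each outcome that is a pair, and weight $1/2$ to each outcome in $G$. The total weight is at least $L=L(n,t)$, and one test touches weight at most 1.

(a) If the true outcome is $\bot$, then $X\in\mathcal D_n$ and all answers are correct, so $E$ occurs. If $E$ does not occur, we may therefore name $\bot$.

If $E$ occurs, fewer than $L$ tests were made, so some outcome $\omega\ne\bot$ is untouched. Were $\omega$ the true outcome, the algorithm would have received correct answers and produced a wrong output, by Lemma 4. So we may name $\omega$.

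(b) For $\omega\ne\bot$, let $p_\omega$ be the probability that $E$ occurs and $\omega$ is untouched. If $\omega$ is the true outcome, this event is an error of the algorithm, so $p_\omega\le\delta$.

If $\bot$ is the true outcome, then $\Pr[E]\ge1-\delta$, and every run leaves at least a $2\delta$ fraction of the weight untouched. Hence some $p_\omega$ is at least $2\delta(1-\delta)=\delta+\eta$, where $\eta=\delta(1-2\delta)>0$.

By polynomially many runs, estimate all $p_\omega$ within $\eta/3$, with failure probability at most $2^{-\sigma}$. If some estimate exceeds $\delta+\eta/2$, name that $\omega$. Otherwise name $\bot$.

In both cases Lemma 1 gives NP = RP. □

Take $t=n$, and store answers so that no pair is tested twice. This gives the following.

**Corollary 2.** *Unless NP = RP, every deterministic extraction algorithm tests all $\binom n2$ pairs on arbitrarily large Euclidean data sets that have no elite constraint at all.*

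Some growth condition on $t$ is necessary. If $t$ is bounded, so is $k$, and enumerating the medoid sets takes polynomial time without any test.

### 4.4. Data sets with a unique optimal partition

The preceding construction has many optimal partitions. For status tests, an almost linear bound holds without such ties.

**Theorem 3.** *Assume NP ≠ RP and fix $0<\varepsilon<1$. Consider an extraction algorithm that uses only status tests and errs with probability at most $1/3$. There are arbitrarily large Euclidean data sets, with a unique optimal partition and $k\le n^\varepsilon$, on which some run makes more than $n^{1-\varepsilon}$ tests.*

**Proof.** Let $N$ be a power of $\sigma$, chosen below. For each outcome $\omega$, write a 3-CNF formula whose satisfying assignments correspond bijectively to the $w$ with $\varphi(w)=1$ and $\psi(w)=\omega$. We may assume that every variable occurs in a clause, and that all these formulas have $k\le\sigma^{O(1)}$ nonempty clauses.

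Form a graph with a vertex $(\omega,i,\tau)$ for each satisfying assignment $\tau$ to the variables of clause $i$ of formula $\omega$. Let $V_i$ consist of the vertices with index $i$. Join two vertices if they have the same $\omega$, different indices, and consistent assignments. The graph has exactly one $k$-clique, and that clique belongs to the true outcome. Direct each edge from its *tail* of smaller index to its *head*, and let $\mathrm{out}(c)$ be the out-degree of $c$.

The instances are the vertices, the edges, and two *anchors* for each $i$. Thus $N\le n\le42k^2N$. The nonzero gains are:

- $\alpha=1$ between two vertices of $V_i$;
- $\alpha=1$ and $\beta=\mathrm{out}(c)$ between an anchor of index $i$ and $c\in V_i$;
- for an edge with tail $c\in V_i$: $\beta=1$ with $c$, $\beta=2$ with its head, and $\beta=3$ with each vertex of $V_i\setminus\{c\}$.

Among $V_i$ and its two anchors, at most $|V_i|+1$ instances are covered. Equality holds exactly when this set contains one medoid and that medoid is a vertex. By Lemma 2, a maximizer $S$ has one vertex $c_i$ in each $V_i$.

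For such an $S$, the anchors contribute $2\sum_i\mathrm{out}(c_i)$ in $\beta$ terms. An edge contributes 3 if its tail is outside $S$, 2 if both ends are in $S$, and 1 otherwise. So $\Gamma(S)$ is a constant plus the number of edges within $S$, and the clique is the unique maximizer.

Every other instance has a unique best medoid, so the optimal partition is unique. Cluster $i$ consists of $V_i$, its anchors and the edges with tail in $V_i$, except that the edges of the clique join their heads instead.

Answer tests by default as if this exception were absent. Say that a test touches $\omega$ if it involves an edge belonging to $\omega$. Default answers are correct for tests that do not touch the true outcome. Let an output *point to* the outcome of the first edge that it does not declare EML with the anchors of its tail's index, if there is such an edge. A correct output points to the true outcome.

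Suppose the algorithm makes at most $q=n^{1-\varepsilon}$ tests on all large data sets of the stated kind. Choose $N$ so large that $k\le N^\varepsilon$ and $2q+1\le N/4$. This is possible since $n\le42k^2N$. Run the algorithm with default answers, within its time bound and for at most $q$ tests. Call an outcome *missed* if it is neither touched nor pointed to.

Every run misses at least $3N/4$ outcomes. The true outcome is missed with probability at most $1/3$, because a run that misses it is a genuine run with a wrong output. Make $O(\sigma)$ independent runs and name an outcome missed in at least three quarters of them. With probability at least $1-2^{-\sigma}$, it is not the true outcome. Lemma 1 completes the proof. □

## 5. Vote-Links method

The algorithms in this section use only status tests. They need neither the triangle inequality nor knowledge of $t$.

### 5.1. Motivation

The blocks form the common refinement of all optimal partitions, so in general no single set of medoids describes them. Any two blocks, however, are separated by one of only $n^2$ sets. For $a,b\in X$, let

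$$H(a,b)=\{a\}\cup\{x:d(x,a)<d(x,b)\}.$$

**Lemma 5.** *For distinct blocks $P$ and $Q$, there are $a,b\in X$ with $P\subseteq H(a,b)$ and $Q\cap H(a,b)=\emptyset$.*

**Proof.** If $P=\{a\}$, take $H(a,a)=\{a\}$. Otherwise take an optimal partition that separates $P$ from $Q$, and let $a$ and $b$ be medoids of their respective clusters.

Moving $x\in P\setminus\{a\}$ to the cluster of $b$ gives a $k$-partition of cost at most $J_{opt}-d(x,a)+d(x,b)$. This partition splits $P$, so it is not optimal. Hence $d(x,a)<d(x,b)$.

Similarly, optimality gives $d(x,b)\le d(x,a)$ for $x\in Q\setminus\{b\}$, and the same is trivial for $x=b$. Since $a\notin Q$, the lemma follows. □

### 5.2. Vote-Links algorithm

The algorithm keeps the known parts $K_1,\dots,K_m$ of the blocks found so far, each with a representative. For $i<j$ it also keeps a set $W_{ij}\subseteq X\times X$ of *voters*.

Given an instance $x$, a voter $(a,b)\in W_{ij}$ votes for $i$ if $x\in H(a,b)$, and for $j$ otherwise. The index with more votes *defeats* the other, with ties going to $i$. The *ranking* for $x$ lists $1,\dots,m$ by increasing number of defeats suffered, with ties broken by index.

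**Table 1.** Vote-Links algorithm.

> **Vote-Links** (data set $X$)
> 1. Start with $m=0$ and call Insert($x$) for every $x\in X$.
> 2. Declare all pairs within a part EML. Give every other pair the status recorded for the two representatives.
>
> **Insert** (instance $x$)
> 1. Test $x$ against the representatives in the order of its ranking, until an answer is EML.
> 2. If this happens for $K_j$, add $x$ to $K_j$. If $j$ was not ranked first, then for every $i$ that defeated $j$, delete the voters that voted for $i$ in that contest.
> 3. If no answer is EML, create $K_{m+1}=\{x\}$ with representative $x$, and record the $m$ answers. Set $W_{i,m+1}=X\times X$ for all $i\le m$, and increase $m$.

**Theorem 4.** *On every data set, Vote-Links returns $EM(X)$ and $EC(X)$ in polynomial time, using at most*

$$n-t+(1+4\log n)\binom t2$$

*status tests. In particular, a unique optimal partition is recovered with $n+O(k^2\log n)$ same-cluster queries.*

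**Proof.** An instance joins a part only after an EML answer, and starts a new part only if it belongs to no known block. So the final parts are the blocks, and all statuses between them are recorded. Each insertion takes $O(t^2n^2)$ operations.

The calls that create parts make $\binom t2$ tests in total. The other calls make $n-t$ tests with answer EML. It remains to count their unsuccessful tests.

The voter given by Lemma 5 for blocks $i<j$ votes correctly on every instance of these two blocks, so it is never deleted. Each deletion step removes at least half of $W_{ij}$. Thus $W_{ij}$ undergoes at most $2\log n$ such steps, and there are at most $2\log n\cdot\binom t2$ steps in all.

Suppose $x$ joins $K_j$ after $h\ge1$ unsuccessful tests. The first $h+1$ indices in its ranking hold $\binom{h+1}2$ contests among themselves, so on average they suffer at least $h/2$ defeats. Index $j$ comes last among them, so it suffers at least $h/2$ defeats. Each of these causes a deletion step. The unsuccessful tests therefore number at most $4\log n\cdot\binom t2$. □

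### 5.3. Testing two instances at once

Vote-Links spends one test confirming each instance, whereas Theorem 1 charges only half a test. With randomization, half a test is enough when $t$ is small.

**Theorem 5.** *There is a randomized algorithm that runs in polynomial time, always makes at most $n/2+O(t^3\sqrt n\log n)$ status tests, and returns $EM(X)$ and $EC(X)$ with probability $1-O(t^3\log n/\sqrt n)$. For $t\le n^{1/7}$, it makes at most $n/2+o(n)$ tests and has error probability $o(1)$.*

**Proof.** Put $s=\lceil\sqrt n\,\rceil$ and insert one instance. The *prediction* for an unplaced instance is the first index in its ranking. Until all instances are placed, repeat the following *phase*.

Choose an index $j$ for which the set $Y$ of unplaced instances with prediction $j$ is nonempty, and order $Y$ uniformly at random. Test the first $s$ members, or all members if there are fewer, against the representative of $K_j$. Test the remaining members against each other in consecutive disjoint pairs. Test a last unpaired member against the representative.

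After each EML answer, place the tested members of $Y$ in $K_j$. At the first other answer, apply Insert to the one or two members just tested and end the phase.

Only Insert changes voters or representatives, and it does so on the basis of true answers. The counts of new parts, deletion steps and unsuccessful tests in Theorem 4 therefore remain valid.

A phase that ends on a non-EML answer passes a mispredicted instance to Insert. Inserting a correctly predicted instance changes no ranking, so such a phase creates a part or causes a deletion step. Hence there are $O(t^2\log n)$ such phases. Between them the predictions are fixed, so at most $t$ other phases occur in succession. In all there are $O(t^3\log n)$ phases.

Each instance takes part in at most one test between members of $Y$, which accounts for at most $n/2$ tests. Each phase makes at most $s+1$ other tests outside Insert, and the calls to Insert make $O(t^2\log n)$ tests in total. This proves the bound on tests.

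A phase misplaces an instance only if the first mispredicted member of $Y$ comes after position $s$ and the next member is also mispredicted. Condition on the history, and suppose that $e\ge2$ of the $y=|Y|>s$ members are mispredicted. Their positions form a uniformly random $e$-subset of $\{1,\dots,y\}$. The number of subsets with the stated property is

$$\sum_{i=s+1}^{y-1}\binom{y-i-1}{e-2}=\binom{y-s-1}{e-1}.$$

For each $i\le s+1$, the subsets with minimum $i$ number $\binom{y-i}{e-1}$, which is at least as many. So a phase misplaces an instance with probability at most $1/(s+1)$. A union bound over the phases finishes the proof. □

Theorem 1(b) holds for every fixed $\delta$. Thus, for $n^\varepsilon\le t\le n^{1/7}$, no algorithm with vanishing error improves the constant $1/2$ unless NP = RP.

## 6. Conclusions

Assuming NP ≠ RP and $t\ge n^\varepsilon$, the worst-case number of exact tests needed to extract all elite constraints in polynomial time is $n+t^2$, up to a logarithmic factor. For deterministic algorithms and $t=n$, it is exactly $\binom n2$. For randomized algorithms with vanishing error and $t\le n^{1/7}$, it is asymptotically $n/2$.

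These results treat a test as a subroutine that returns values or a status. The lower bounds do not cover subroutines that also return a partition, and they do not preclude sharing internal work between tests. The upper bounds require conclusive answers, which the Lagrangian bounds in Limit Crossing need not provide.

Two questions remain. The first is whether the factor $\log n$ in Theorem 4 can be removed. The second concerns data sets with a unique optimum, where Theorems 3 and 4 nearly meet for small $k$. We do not know whether a superlinear number of tests can be necessary there when $k$ is much larger than $\sqrt n$.
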